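# When Must the Communication Weights Match the Lines? A Classification for Slow Distributed Averaging Control of Resistive MTDC Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed averaging controllers for multi-terminal HVDC (MTDC) systems can be certified by giving each communication link the conductance of the corresponding line. This paper determines on which networks this rule is needed. The lines are resistive, communication is undirected, and the injection costs and local integrator gains are arbitrary positive numbers. For stiff droop and slow integral action, stability is decided by a product of two Laplacians and two diagonal matrices. This product is shown to be stable for all parameter values if and only if the union of the two graphs is a tree with at most three leaves, or a triangle with at most one path attached to each corner. When the two graphs coincide, exactly two other cases occur. If there is a cycle through four or more buses, an arbitrarily small error in the weights is destabilizing for suitable costs and gains. Otherwise the admissible error is finite, and at least of the order of the inverse square root of the number of lines, whatever the costs and gains. When both graphs are the same tree, a sector containing the spectrum is found, and it is optimal if buses may be inserted along the lines.

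## I. Introduction

The converters of an MTDC system must keep the DC voltages near their nominal values while dividing the load economically. Droop control cannot do both exactly. Andreasson, Dimarogonas, Sandberg and Johansson [1] therefore added an integral loop in which neighboring converters compare marginal costs. Their stability conditions lead to a design rule: the communication graph should copy the grid, with the line conductances as weights. Since resistances are uncertain and change with temperature, this rule cannot be followed exactly. Its necessity depends on the spectra of products of Laplacian and diagonal matrices, and [1] closes by calling for a study of such products.

Tucci, Meng, Guerrero and Ferrari-Trecate [2] met the same product in DC microgrids. They proved stability when the costs are equal or the product is symmetric, and showed by example that it can fail otherwise. Other designs admit arbitrary connected communication graphs by tying the controller gains to the costs or by changing the controller [3]–[5]. For a related controller, Chen et al. [6] recently showed that exchanging two link weights can cause instability. They also gave conditions for stability under all link weights at a fixed operating point. These works do not identify the topologies on which matching is unnecessary.

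Matrix theory gives partial information. On a chain the spectrum is real, by the theory of oscillation matrices [7]. Banaji and Rutherford characterized products of sign patterns with nonnegative principal minors [8], and the patterns whose alternating products all have real nonnegative spectra [9]. Nonnegative principal minors confine the spectrum of an $n\times n$ matrix to the sector $|\arg\lambda|\le\pi-\pi/n$ [10]. For $n\ge3$ this does not exclude growing oscillations.

In this paper we classify all pairs of connected graphs for which the averaging dynamics are stable under every choice of resistances, weights, costs and local gains (Theorem 7). Call a triangle with a path, possibly of length zero, attached to each corner a *net*. The condition is that the union of the two graphs be a net or a tree with at most three leaves. For identical graphs with edge set $\mathcal E$, we then obtain the following trichotomy (Theorem 10).

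| Graph | Weight error tolerated for all costs and local gains |
|---|---|
| Net, or tree with at most three leaves | Unlimited |
| Any other graph without a cycle of length $\ge4$ | Finite, and at least a factor $e^{1/\sqrt{\lvert\mathcal E\rvert}}$ |
| Graph with a cycle of length $\ge4$ | None |

We also determine the exact spectral sector for the subdivisions of any tree (Theorem 8). The results transfer to the full closed loop for stiff droop and slow integral action. The negative results use unequal local gains. For identical graphs they persist with the common gain of [1], [2], once buses are inserted along the lines (Corollary 11).

Sections II and III fix the notation and the model. Section IV develops the common tools. Section V proves the classification, and Section VI studies how accurate the weights must be. Examples follow in Section VII and a discussion in Section VIII.

## II. Notation

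Graphs are simple, undirected and connected. There are $n\ge3$ buses. The all-ones vector is $\mathbf 1$, and $\mathbf 1_S$ is the indicator of a set $S$. A *subdivision* of a graph is obtained by inserting vertices along its edges.

Deleting an edge $e$ of a tree splits its vertices into a set $S_e$ and its complement. This bipartition is a *cut* of the tree. Two cuts *cross* if all four intersections of their sides are nonempty.

For nonzero complex numbers, $\angle(a,b)=|\arg(b/a)|\in[0,\pi]$. For a nonzero vector $a\ge0$, let
$$\Pi(a)=\operatorname{diag}(a)-\frac{aa^T}{\mathbf 1^Ta}.$$
This matrix is positive semidefinite and annihilates $\mathbf 1$.

## III. Model and problem setup

As in [1], the bus voltages obey
$$C\dot V=-\mathcal L_RV+I^{\rm inj}+u. \tag{1}$$
Here $C$ is the positive diagonal capacitance matrix, $I^{\rm inj}$ is constant, and $u$ is the controlled current. The matrix $\mathcal L_R$ is the Laplacian of the grid $\mathcal G_R$, with weights $1/R_e$. Let $F=\operatorname{diag}(f_i)$ contain positive cost coefficients.

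**Objective 1.** The currents should converge to the minimizer of $\frac12\sum_i f_iu_i^2$ subject to $\mathbf 1^T(u+I^{\rm inj})=0$, and $\mathbf 1^T(V-V^{\rm nom})$ should converge to zero.

Let $\mathcal L_c$ be the Laplacian of the communication graph $\mathcal G_c$, with weights $c_e$. Let $\Gamma=\operatorname{diag}(\gamma_i)$ contain positive local gains. For $k^P,k^V,\varepsilon>0$, consider the controller
$$
\begin{aligned}
u&=k^PF^{-1}(\hat V-V),\\
\dot{\hat V}&=\varepsilon\left[k^V\mathbf 1\mathbf 1^T(V^{\rm nom}-V)-\Gamma\mathcal L_cFu\right].
\end{aligned} \tag{2}
$$
For $\Gamma=I$ this is Controller II of [1]. Its slow dynamics are governed by
$$Q=\Gamma\mathcal L_cF\mathcal L_R .$$

We call the positive numbers $R_e,c_e,f_i,\gamma_i$ the *data*, and the nonzero eigenvalues of $Q$ the *modes*. The data are *stable* if all modes have positive real part, and *unstable* if some mode has negative real part. When $\mathcal G_R=\mathcal G_c$, the *mismatch* is
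$$h=\frac{\max_e c_eR_e}{\min_e c_eR_e}.$$

**Remark 1.** If $h=1$, or if $\Gamma$ is proportional to $F$, then $Q$ is a product of two positive semidefinite matrices. The modes are then positive on every network.

**Remark 2.** With ideal voltage sources, the controller of [2] has system matrix $-Q$ with $\Gamma=I$. No separation of time scales is needed in that model.

## IV. General properties of the modes

Put $k_i=1/f_i$, $m_i=1/\gamma_i$, $r_e=R_e$ and $\rho_e=1/c_e$. Let $Z_R$ and $Z_c$ be the pseudoinverses of the two Laplacians. We first express the modes in a form that allows these parameters to vanish.

**Lemma 1.** *Zero is a simple eigenvalue of $Q$. The modes are the reciprocals of the nonzero eigenvalues of*
$$T=Z_R\,\Pi(k)\,Z_c\,\Pi(m). \tag{3}$$

*Proof.* The Laplacians map $\mathbb C^n/\operatorname{span}\mathbf 1$ bijectively onto the zero-sum vectors, with inverses $Z_R$ and $Z_c$. The matrix $F$ maps the zero-sum vectors bijectively onto the quotient, with inverse $\Pi(k)$, because $F\Pi(k)x-x\in\operatorname{span}\mathbf 1$. The same holds for $\Gamma$ and $\Pi(m)$. Thus $T=Q^{-1}$ on the quotient, while $Q\mathbf 1=T\mathbf 1=0$. ∎

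**Lemma 2.** *Fix the data, $C$ and $k^V$. Let $k^P$ be sufficiently large, and then let $\varepsilon$ be sufficiently small. For stable data, (1)–(2) is asymptotically stable and satisfies Objective 1. For unstable data, it is unstable.*

*Proof.* At $\varepsilon=0$, the system matrix has the $n$ negative eigenvalues of $-C^{-1}(\mathcal L_R+k^PF^{-1})$. It also has a semisimple zero eigenvalue with eigenspace
$$V=S\hat V,\qquad S=(I+F\mathcal L_R/k^P)^{-1}.$$
On this space $u=\mathcal L_RV$. By first-order perturbation theory [11, Ch. II], the $n$ small eigenvalues are $-\varepsilon\nu+o(\varepsilon)$, where $\nu$ ranges over the spectrum of $(k^V\mathbf 1\mathbf 1^T+Q)S$. As $k^P\to\infty$, this spectrum tends to $nk^V$ together with the modes. This proves both stability claims.

At equilibrium, multiplying the second line of (2) by $\mathbf 1^T\Gamma^{-1}$ gives $\mathbf 1^T(V-V^{\rm nom})=0$. Hence $Fu\in\operatorname{span}\mathbf 1$. Together with the current balance from (1), this is the optimality condition. ∎

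We also use (3) to define modes for *degenerate data*. Here $k,m\ge0$ are merely nonzero, and $Z_R,Z_c$ may be limits of pseudoinverses. Factoring $\Pi(k)$ and $\Pi(m)$ as Gram matrices shows that $Z_R,Z_c$ enter only as bilinear forms on zero-sum vectors supported where $k+m>0$. By continuity, *every mode of degenerate data is a limit of modes of positive data*. It therefore suffices to construct instabilities with degenerate data.

On a tree, the current through $e$ is the net injection into $S_e$. Hence, as forms on zero-sum vectors,
$$Z_R=\sum_e r_e\mathbf 1_{S_e}\mathbf 1_{S_e}^T,\qquad Z_c=\sum_e \rho_e\mathbf 1_{S_e}\mathbf 1_{S_e}^T. \tag{4}$$
A *tree network* is a tree with nonnegative $r,\rho,k,m$, and with modes defined by (3)–(4). It may contain auxiliary vertices with $k_i=m_i=0$.

For example, a triangle with conductances $g_1,g_2,g_3$ can be replaced by a star with an auxiliary center. The arm opposite edge $j$ has resistance
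$$\frac{g_j}{g_1g_2+g_2g_3+g_3g_1}. \tag{5}$$
This Y–Δ transformation preserves the resistance form, also when one $g_j$ is zero.

We next compute the characteristic polynomial of a tree network recursively. To each rooted branch we assign six polynomials $(o,\alpha,\beta,\kappa,\mu,\delta)$ in a variable $s$.

- A single vertex has $(1,\,0,\,0,\,k,\,sm,\,skm)$.
- Appending an edge at the root leaves $\kappa,\mu,\delta$ unchanged, and gives
$$o'=o+r\alpha+\rho\beta+r\rho\delta,\qquad \alpha'=\alpha+\rho\delta,\qquad \beta'=\beta+r\delta. \tag{6}$$
- Joining two branches at their roots gives $o=o_1o_2$ and $\alpha=\alpha_1o_2+\alpha_2o_1$, likewise for $\beta,\kappa,\mu$, and
$$\delta=\delta_1o_2+\delta_2o_1+\alpha_1\beta_2+\alpha_2\beta_1+\kappa_1\mu_2+\kappa_2\mu_1. \tag{7}$$

The values $k,m$ at a new root are included by joining a single vertex. All three operations respect the identity
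$$o\delta=\alpha\beta+\kappa\mu. \tag{8}$$

**Lemma 3.** *For a whole tree network,*
$$\delta(s)=(\mathbf 1^Tk)(\mathbf 1^Tm)\,s\det(I+sT).$$
*Thus the modes are the negatives of the nonzero roots of $\delta$. The identity also holds for complex $r,\rho$.*

*Proof.* Take positive data, and let $K=F^{-1}$ and $M=\Gamma^{-1}$. Then
$$\det\begin{bmatrix}\mathcal L_R&-K\\ sM&\mathcal L_c\end{bmatrix}=\det(KM)\det(sI+Q).$$
Group this matrix into $2\times2$ blocks by vertex, and eliminate from the leaves. A branch contributes the *admittance*
$$Y=\frac1o\begin{bmatrix}\alpha&-\kappa\\ \mu&\beta\end{bmatrix},\qquad \det Y=\frac\delta o,$$
to the block of its root. Indeed, joining adds admittances. An edge maps $Y$ to $Y(I+\operatorname{diag}(r,\rho)Y)^{-1}$, which is (6), and its pivot has determinant $o'/(o\,r\rho)$.

The product of all pivots is $\delta/\prod_e r_e\rho_e$. So $\delta$ is a constant multiple of $s\det(I+sT)$. At $s=0$ we have $o=1$, $\alpha=\beta=\mu=0$, $\kappa=\mathbf 1^Tk$ and $d\mu/ds=\mathbf 1^Tm$, and (8) gives the constant. Both sides are polynomial in $r,\rho$ and continuous in $k,m$. ∎

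The last lemma supplies building blocks for instabilities. Normalize $o=1$, and write an admittance as $(\alpha,\beta,\kappa,\mu)$. Fix a closed disc not containing $s=0$. A branch *produces* a quadruple of functions if that quadruple is a uniform limit on the disc of its admittances, as its data vary with $o$ free of zeros there.

Suppose a whole network produces a quadruple whose determinant $\alpha\beta+\kappa\mu$ has an isolated zero $s_0$ inside the disc. Then $-s_0$ is a limit of modes, by Hurwitz's theorem.

An *$r$-edge* has $\rho$ fixed at zero, a *$\rho$-edge* has $r$ fixed at zero, and a *full edge* has both free. Below, $a,b,c$ range over all positive constants.

**Lemma 4.** *The following statements hold, also with $r,\rho$ and $\alpha,\beta$ interchanged.*

1. *A vertex followed by a $\rho$-edge produces $(as,0,0,0)$, $(as,0,c,0)$ and $(as,0,0,cs)$.*
2. *A vertex followed by a full edge produces $(0,0,c/s,0)$ and $(0,0,0,c)$.*
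3. *If a branch produces $(as^{q_1},bs^{q_2},cs^{-q_3},0)$, appending a full edge produces $(0,0,cs^{-q_1-q_2-q_3},0)$. If it produces $(as^{q_1},0,cs^{-q_3},0)$, appending an $r$-edge produces $(0,0,cs^{-q_1-q_3},0)$.*
4. *If a branch produces $(0,0,cs^{-q},0)$, adding a vertex, a $\rho$-edge, a vertex and an $r$-edge produces $(0,bs^q,0,0)$.*

*Proof.* The operations are continuous wherever their denominators do not vanish, so limits may be taken successively.

1) The admittance is $(\rho kms,0,k,sm)$. Keep $\rho km=a$, and send $k$, $m$ or both to zero.

2) The admittance is $(\rho kms,\,rkms,\,k,\,sm)/(1+r\rho kms)$. Take $r=\rho=k=t$ and $m=1/(ct^2)$, and let $t\to\infty$. For the second limit, exchange $k$ and $m$.

3) When $\mu=0$, an edge gives
$$\left(\frac{\alpha}{1+r\alpha},\ \frac{\beta}{1+\rho\beta},\ \frac{\kappa}{(1+r\alpha)(1+\rho\beta)},\ 0\right).$$
Let $r=\rho\to\infty$ with $c$ proportional to $r\rho$. If $\beta=0$, let $r\to\infty$ with $c$ proportional to $r$.

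4) Start with $c=\eta$, add a vertex with $k=0$ and $m=\eta$, and take $\rho=\eta^{-2}$. As $\eta\to0$, this gives $(s^{1-q},0,0,0)$. A vertex with $k=b$, $m=1$ and an $r$-edge then give $(s^{1-q},\,rbs,\,b,\,s)/(1+rs^{1-q})$. Let $r\to\infty$. ∎

## V. Networks that need no matching

### A. Stable topologies

The positive result rests on an ordering of arguments that is preserved along any unbranched path.

**Theorem 5.** *If $\mathcal G_R\cup\mathcal G_c$ is a net or a tree with at most three leaves, then all data are stable.*

*Proof.* Such a tree is a net with one triangle edge removed. By (5), the data therefore have the same modes as a tree network made of three paths, called legs, joined at an auxiliary center. By Lemma 3 and conjugation, it suffices to prove that $\delta(s)\ne0$ for $s\neq0$ with $\varphi=\arg s\in[0,\pi/2]$.

*Step 1: one leg.* Build a leg from its leaf. We claim that at every stage $o,\delta\ne0$ and
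$$0\le\ \arg\frac{\alpha}{o},\ \arg\frac{\beta}{o}\ \le\ \arg\frac{\delta}{o}\ \le\ \arg\frac{s\kappa}{o},\ \arg\frac{\mu}{o}\ \le\varphi, \tag{9}$$
where zero entries are exempt. This holds at the leaf.

Assume (9), normalize $o=1$, and put $\psi=\arg\delta$. Then $\arg(\alpha\beta)\in[0,2\psi]$ and $\arg(\kappa\mu)\in[2\psi-\varphi,\varphi]$. These arguments differ by at most $\varphi\le\pi/2$. Hence (8) gives
$$|o\delta|\ge\max\{|\alpha\beta|,|\kappa\mu|\}. \tag{10}$$

Appending an edge and then joining a vertex amounts to four successive updates:
$$
\begin{aligned}
(o,\beta)&\leftarrow(o,\beta)+r(\alpha,\delta), &\qquad (o,\alpha)&\leftarrow(o,\alpha)+\rho(\beta,\delta),\\
(\delta,s\kappa)&\leftarrow(\delta,s\kappa)+k(\mu,so), &\qquad (\delta,\mu)&\leftarrow(\delta,\mu)+m(s\kappa,so).
\end{aligned}
$$
Each has the form $(A,B')\leftarrow(A,B')+t(B,D)$ with $t\ge0$. Here $(A,D)$ is $(o,\delta)$ or $(\delta,so)$, and $B,B'$ are the two entries whose arguments lie between those of $A$ and $D$.

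The new $A$ is nonzero and turns towards $D$ without passing $B$. The new $B'$ stays between the old $A$ and $D$. So (9) can fail only if the new $A$ passes the new $B'$. However,
$$\operatorname{Im}\big[(B'+tD)\overline{(A+tB)}\big]=\operatorname{Im}(B'\bar A)+t\operatorname{Im}(D\bar A+B'\bar B)+t^2\operatorname{Im}(D\bar B).$$
The first and last terms are nonnegative. So is the middle one, since $|BB'|\le|AD|$ by (10), and $\angle(B,B')\le\angle(A,D)\le\pi/2$ when $BB'\ne0$. This proves the claim.

*Step 2: three legs.* Normalize each leg to $o_i=1$, and order the legs so that $\psi_i=\arg\delta_i$ satisfies $\psi_1\le\psi_2\le\psi_3$. By (7),
$$\delta=\sum_i\delta_i+\sum_{i\ne j}(\alpha_i\beta_j+\kappa_i\mu_j).$$
By (9), the three kinds of terms have arguments in
$$[0,\varphi],\qquad[0,\psi_2+\psi_3],\qquad[\psi_1+\psi_2-\varphi,\varphi].$$
All three intervals lie in $[\psi_2-\varphi,\psi_2+\varphi]$. After division by $\delta_2$, every term has nonnegative real part, and one term equals $1$. Hence $\delta\ne0$. ∎

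### B. Unstable topologies

Two obstructions account for all remaining pairs of graphs.

**Lemma 6.** *Let $\mathcal T_R\subseteq\mathcal G_R$ and $\mathcal T_c\subseteq\mathcal G_c$ be spanning trees. Unstable data exist if*

1. *a cut of $\mathcal T_R$ crosses a cut of $\mathcal T_c$, or*
2. *there are four buses each of which is a leaf of at least one of the trees.*

*Proof.* Send all conductances outside the trees to zero. Each form in (4) is then available on its own tree, with arbitrary nonnegative coefficients.

1) Let $S,S'$ be sides of the crossing cuts. Take $Z_R=\mathbf 1_S\mathbf 1_S^T$ and $Z_c=\mathbf 1_{S'}\mathbf 1_{S'}^T$. Let $k$ be the indicator of two buses, one in $S\cap S'$ and one outside $S\cup S'$. Let $m$ be the indicator of one bus in $S\setminus S'$ and one in $S'\setminus S$. The only nonzero eigenvalue of $T$ is
$$\big(\mathbf 1_S^T\Pi(k)\mathbf 1_{S'}\big)\big(\mathbf 1_{S'}^T\Pi(m)\mathbf 1_S\big)=-\tfrac14 .$$

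2) Assume that no cuts cross. Let $U$ be the set of the four buses, and put $k=m=0$ outside $U$. By setting resistances to zero, we can contract each tree to a tree on $U$. Any proper subset of $U$ consisting of leaves can be kept as leaves: remove them, contract the rest onto the other buses of $U$, and reattach them.

We can therefore arrange that each bus of $U$ is still a leaf of one of the trees. This is immediate unless all of $U$ consists of leaves of one tree. In that case contract the other tree first, choose a leaf of the result, and keep the remaining three buses as leaves of the first tree.

Exchanging the two graphs together with $F$ and $\Gamma$ preserves the modes. Up to this exchange and relabeling, three noncrossing pairs remain. Each is represented by a tree network in which buses $1,2$ hang from one auxiliary vertex, buses $3,4$ hang from another, and a middle edge joins the two auxiliary vertices. Comparing cuts gives the edge types.

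| $\mathcal T_R$ | $\mathcal T_c$ | Edge to 1 | Edge to 2 | Edge to 3 | Edge to 4 | Middle edge |
|---|---|---|---|---|---|---|
| star at 2 | star at 1 | $r$ | $\rho$ | full | full | contracted |
| 1–2–3–4 | star at 1 | $r$ | $\rho$ | $\rho$ | full | $r$ |
| 1–2–3–4 | 2–1–4–3 | $r$ | $\rho$ | $\rho$ | $r$ | full |

Now apply Lemma 4. In the first case, the four branches produce $(0,s,0,0)$, $(s,0,0,0)$, $(0,0,1/s,0)$ and $(0,0,0,1)$.

In the other two cases, buses $1,2$ together produce $(s,s,0,s)$. Buses $3,4$ produce $(as,0,c/s,0)$ and $(as,bs,c,0)$, respectively. The middle edge turns either family into $(0,0,s^{-2},0)$.

In all three cases the total admittance has determinant $s^2+1/s$, which vanishes at $s=e^{\mathrm i\pi/3}$. Hence $-e^{\mathrm i\pi/3}$ is a limit of modes. ∎

**Theorem 7.** *All data on $(\mathcal G_R,\mathcal G_c)$ are stable if and only if $\mathcal G_R\cup\mathcal G_c$ is a net or a tree with at most three leaves. Every other pair admits unstable data.*

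*Proof.* Theorem 5 gives one direction. Suppose that there are no unstable data, and take any spanning trees $\mathcal T_R,\mathcal T_c$. By Lemma 6, no two of their cuts cross, and at most three buses are leaves of either tree.

We use Buneman's theorem [12, Thm. 3.1.4]. It states that a family of pairwise noncrossing bipartitions of a finite set is the family of cuts of a unique tree in which the elements label vertices and every unlabeled vertex has degree at least three. Let $\mathcal X$ be this tree for all the cuts of $\mathcal T_R$ and $\mathcal T_c$.

Distinct buses label distinct vertices, since the cuts of $\mathcal T_R$ separate them. A leaf of $\mathcal X$ gives a singleton cut, and so is a leaf of $\mathcal T_R$ or $\mathcal T_c$. Thus $\mathcal X$ has at most three leaves. It therefore has at most one unlabeled vertex, of degree three.

By uniqueness, both spanning trees are contractions of $\mathcal X$ that merge no two buses. If every vertex is labeled, both equal $\mathcal X$. Otherwise each contracts one edge at the unlabeled vertex, and both lie in the net obtained by replacing that vertex with a triangle. In either case, $\mathcal T_R\cup\mathcal T_c$ is a net or a tree with at most three leaves.

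Finally, choose the trees so that their union has as many edges as possible. It has at most $n$ edges, so each tree has at most one edge outside the other. Suppose an edge $e$, say of $\mathcal G_R$, lies outside the union. It closes a cycle with at least two edges of $\mathcal T_R$, and one of these belongs to $\mathcal T_c$. Exchanging that edge for $e$ in $\mathcal T_R$ enlarges the union, a contradiction. Hence $\mathcal G_R\cup\mathcal G_c=\mathcal T_R\cup\mathcal T_c$. ∎

## VI. Identical graphs with unequal weights

In this section $\mathcal G_R=\mathcal G_c=\mathcal G$, with edge set $\mathcal E$.

### A. Radial networks with arbitrary weights

The next theorem shows how far the modes of a tree can turn away from the positive axis. Its proof counts sign changes, as in [7], and averages the count over projections, as in Milnor's treatment of total curvature [13].

**Theorem 8.** *Let $\mathcal G$ be a tree, and let $\ell$ be the largest number of leaves of a subtree with all degrees at most four. Every mode satisfies*
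$$|\arg\lambda|\le\pi\,\frac{\ell-2}{\ell-1}. \tag{11}$$
*If two buses are inserted in every line, which does not change $\ell$, the right side is the supremum over all data.*

*Proof.* Let $Qv=\lambda v$ with $v\neq0$, and put $\theta=|\arg\lambda|$. Define $x$ so that
$$x=F\mathcal L_Rv,\qquad \lambda v=\Gamma\mathcal L_cx. \tag{12}$$
Neither vector is constant. Let $W$ be the set of buses with $(v_i,x_i)\ne(0,0)$. On $W$, let $\tilde v,\tilde x$ equal $v,x$, except that $\tilde v_i=x_i$ if $v_i=0$, and $\tilde x_i=\lambda v_i$ if $x_i=0$.

*Step 1: a subtree.* By the first equation in (12), $x_i$ is a positive combination of the differences $v_i-v_j$ over the neighbors $j$ of $i$. Each bus with $v_i\ne0$ marks some neighbors, using Carathéodory's theorem in the first two cases.

- If $x_i\ne0$, it marks at most two whose differences generate a cone containing $x_i$.
- If $x_i=0$ and some difference is nonzero, it marks at most three whose differences are nonzero and have $0$ in their convex hull.
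- If all differences vanish, it marks the next bus on a shortest path to a bus where they do not all vanish.

Each bus with $x_i\ne0$ does the same for the second equation, with $(x,\lambda v)$ in place of $(v,x)$. No bus marks more than four neighbors in total.

Draw arrows from each bus to its marked neighbors in $W$. Let $\mathcal H$ be a strongly connected component with no outgoing arrows. It spans a subtree in which every edge carries arrows in both directions. Its degrees $d_i$ are therefore at most four.

*Step 2: sign changes.* Let $\xi$ be a generic real-linear functional on $\mathbb C$. On $\mathcal H$, put $\sigma_i=\operatorname{sgn}\xi(\tilde v_i)$ and $\tau_i=\operatorname{sgn}\xi(\tilde x_i)$, and let $N=\{i:\sigma_i\ne\tau_i\}$.

Each $i\in N$ has $v_i\ne0$, and can choose a marked neighbor $j$ with
$$\sigma_i\xi(v_j)\ge\sigma_i\xi(v_i)>0 .$$
The first inequality is strict in the first two cases above. It follows that $j\in\mathcal H$ and $\sigma_j=\sigma_i$. Two buses cannot choose each other, by strictness or by the shortest-path rule. So $|N|$ distinct edges are chosen.

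Write $[\cdot]$ for the indicator of a statement. Every edge $\{i,j\}$ of $\mathcal H$ satisfies
$$[\sigma_i\ne\sigma_j]-[\tau_i\ne\tau_j]\le[i\in N]+[j\in N],$$
and on a chosen edge the two sides differ by exactly two. Summing gives
$$\sum_{\{i,j\}}\big([\sigma_i\ne\sigma_j]-[\tau_i\ne\tau_j]\big)\le\sum_{i\in N}(d_i-2).$$

*Step 3: averaging.* A functional with uniformly random direction gives opposite signs to $a$ and $b$ with probability $\angle(a,b)/\pi$. Hence
$$\sum_{\{i,j\}}\big(\angle(\tilde v_i,\tilde v_j)-\angle(\tilde x_i,\tilde x_j)\big)\le\sum_{i\in\mathcal H}(d_i-2)\,\angle(\tilde v_i,\tilde x_i).$$
The same inequality holds for $(\tilde x,\lambda\tilde v)$. When the two are added, their left sides cancel:
$$0\le\sum_{i\in\mathcal H}(d_i-2)\big(\angle(\tilde v_i,\tilde x_i)+\angle(\tilde x_i,\lambda\tilde v_i)\big).$$
Each sum of two angles lies in $[\theta,2\pi-\theta]$. If $\mathcal H$ is a single bus, this forces $\theta=0$. Otherwise $\mathcal H$ has $\ell'\le\ell$ leaves, and $\sum_{d_i\ge3}(d_i-2)=\ell'-2$. Thus $\ell'\theta\le(\ell'-2)(2\pi-\theta)$, which implies (11).

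*Step 4: sharpness.* Take a subtree attaining $\ell$, root it at a leaf, and put $k=m=0$ outside it. Each original line now has three segments. We claim that a line with $q$ leaves beyond it, together with everything beyond it, produces each of
$$(0,0,cs^{-q},0),\qquad(as^q,0,0,0),\qquad(0,bs^q,0,0).$$

Argue by induction from the leaves. The outermost segment yields the first family by Lemma 4(2) if it ends in a leaf, and by Lemma 4(3) if its outer end has two or three children. With one child, set $r=\rho=0$. The other two segments either pass this family on unchanged or convert it by Lemma 4(4). This proves the claim.

With $k=m=1$ at the root, the network produces the determinant $s(1+s^{1-\ell})$. Hence $-e^{\mathrm i\pi/(\ell-1)}$ is a limit of modes. ∎

### B. Radial networks with bounded mismatch

We now bound the modes of a tree in terms of the mismatch, uniformly in the resistances, costs and gains. The proof makes the mismatch complex, since an imaginary logarithmic mismatch leaves the modes real.

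**Theorem 9.** *Let $\mathcal G$ be a tree, with mismatch $h$. Let $p$ be the smaller of $\lfloor(n-1)/2\rfloor$ and the number of buses whose incident lines do not all have the same value of $c_eR_e$. Every mode satisfies*
$$\tan^2\frac{\arg\lambda}{2}\le\left(\frac{h+1}{2\sqrt h}\right)^{p}-1 . \tag{13}$$
*In particular, the data are stable if $p(\ln h)^2\le8\ln2$.*

*Proof.* The case $h=1$ is Remark 1, so let $h>1$. After scaling $\mathcal L_c$, write
$$r_e=w_ee^{\zeta t_e},\qquad \rho_e=w_ee^{-\zeta t_e},\qquad w_e>0,\quad t_e\in[0,1],$$
where the given data correspond to $\zeta_0=\frac12\ln h$.

Now let $\zeta$ be complex. The identity $T=Q^{-1}$ on $\mathbb C^n/\operatorname{span}\mathbf 1$ persists by analyticity, so there are always $n-1$ modes. For imaginary $\zeta$ we have $\mathcal L_c=\mathcal L_R^*$. Then $Q=\Gamma\mathcal L_R^*F\mathcal L_R$, and all modes are positive.

*Step 1: an expansion.* Call a term *admissible* if it has the form
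$$a\,s^d\prod_j\cosh\big(\zeta(t_{e_j}-t_{e'_j})\big),\qquad a>0,$$
where $a$ does not depend on $\zeta$, the edges $e_j,e'_j$ are all distinct, and the sets of buses lying between $e_j$ and $e'_j$ are disjoint. We claim that, for every branch:

- $\delta$ is a sum of admissible terms;
- $o,\kappa,\mu$ are sums of admissible terms whose sets of buses avoid the root;
- $\alpha=\sum_ee^{-\zeta t_e}P_e$ and $\beta=\sum_ee^{\zeta t_e}P_e$, where $P_e$ is a sum of admissible terms that use neither $e$ nor any bus between $e$ and the root, the root included.

This holds for a single vertex. Appending an edge $e'$ gives $P_{e'}=w_{e'}\delta$ and
$$o'=o+2w_{e'}\sum_e\cosh\big(\zeta(t_e-t_{e'})\big)P_e+w_{e'}^2\delta .$$
When two branches are joined, new pairs of edges arise only from
$$\alpha_1\beta_2+\alpha_2\beta_1=2\sum_{e,e'}\cosh\big(\zeta(t_e-t_{e'})\big)P_eP_{e'},$$
with $e$ in the first branch and $e'$ in the second. In both operations, the buses between a new pair were previously unused. The claim follows by induction.

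A factor with $t_e\ne t_{e'}$ uses two edges, and at least one bus at which $c_eR_e$ changes. Each term therefore has at most $p$ nonconstant factors.

*Step 2: no negative modes.* For $\operatorname{Re}z>0$, define
$$\zeta(z)=\operatorname{arccosh}\big((1+z^2)^{1/p}\big)$$
with principal branches. If $\operatorname{Im}z>0$, then $\operatorname{Re}\zeta>0$ and $0<\operatorname{Im}\zeta<\pi$. So $\zeta^2$ and $\cosh(\zeta t)$, for $0<t\le1$, lie in the upper half-plane. The product formula
$$\cosh(\zeta t)=\prod_{j\ge1}\left(1+\frac{\zeta^2t^2}{(j-\frac12)^2\pi^2}\right)$$
shows that $\arg\cosh(\zeta t)$ increases with $t$. At $t=1$ it equals $\arg(1+z^2)/p$.

For $s>0$, all terms of $\delta(s)$ therefore have arguments in $[0,\arg(1+z^2)]\subset[0,\pi)$, and their sum is nonzero. The case $\operatorname{Im}z<0$ follows by conjugation, and for real $z$ all terms are positive. Thus no mode lies on the negative axis when $\operatorname{Re}z>0$.

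*Step 3: a maximum principle.* By Step 2, the principal logarithm of $T$ on the quotient space is holomorphic in $z$. With $\operatorname{spr}$ denoting spectral radius,
$$\Theta(z):=\max_\lambda|\arg\lambda|=\max_\pm\ \ln\operatorname{spr}\exp(\pm\mathrm i\log T).$$
Vesentini's theorem [14, Thm. 6.4.2] states that the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Hence $\Theta$ is subharmonic, and $\Theta\le\pi$.

As $z\to\mathrm iy$ with $|y|<1$, the values $\zeta(z)$ accumulate only on the imaginary axis, so $\Theta(z)\to0$. By the two-constants theorem [14, Thm. 4.3.7], $\Theta$ is at most $\pi$ times the harmonic measure of $\{\mathrm iy:|y|\ge1\}$. For real $z$, this says
$$\Theta(z)\le2\arctan z .$$
Taking $1+z^2=\cosh^p\zeta_0$ gives (13). The last assertion follows from $\cosh\zeta_0<e^{\zeta_0^2/2}$. ∎

### C. General networks

Define the *tolerance* $h^*(\mathcal G)$ as the supremum of the numbers $h$ such that all data with mismatch at most $h$ are stable. By Remark 1, $h^*\ge1$.

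**Theorem 10.** *Exactly one of the following holds.*

1. *$\mathcal G$ is a net or a tree with at most three leaves, and $h^*=\infty$.*
2. *$\mathcal G$ has a cycle of length at least four, and $h^*=1$.*
3. *$\mathcal G$ is of neither kind, and $e^{1/\sqrt{|\mathcal E|}}\le h^*<\infty$.*

*Proof.* Theorem 7 shows that $h^*=\infty$ exactly in the first case.

In the second case, fix $h>1$ and choose buses $1,2,3,4$ in this order on the cycle. Give all other edges equal electrical and communication conductances, tending to zero. On the arc from $1$ to $2$, distribute total resistances $r_{12}=\sqrt h$ and $\rho_{12}=1/\sqrt h$ evenly. Give each of the other three arcs total resistance $1$, with $r_e=\rho_e$. The mismatch is $h$.

Take $k=\mathbf 1_{\{1,3\}}$ and $m=\mathbf 1_{\{2,4\}}$. The only nonzero eigenvalue of $T$ is a quarter of the product of the two transfer resistances from the port $(1,3)$ to the port $(2,4)$. The electrical one is given by the Wheatstone formula
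$$\frac{r_{23}r_{41}-r_{12}r_{34}}{r_{12}+r_{23}+r_{34}+r_{41}}<0 .$$
The same expression in $\rho$ is positive. So there is a negative mode, and nearby positive data with mismatch $h$ are unstable.

In the third case, every block of $\mathcal G$ is an edge or a triangle. Applying (5) to all triangles gives a tree network with $|\mathcal E|$ edges. If the original ratios $r_e/\rho_e$ lie in $[1,h]$, the new ones lie in $[h^{-1},h^2]$. By continuity, (13) remains valid with auxiliary vertices. We apply it with mismatch at most $h^3$ and $p\le|\mathcal E|/2$. If $\ln h\le1/\sqrt{|\mathcal E|}$, then $p(3\ln h)^2\le9/2<8\ln2$, and the data are stable. ∎

The positive results include the common gain $\Gamma=I$ of [1], [2]. The negative ones carry over in the following form.

**Corollary 11.** *Let $\Gamma=I$, and consider all subdivisions of $\mathcal G$.*

1. *All data on all subdivisions are stable if and only if $\mathcal G$ is a tree with at most three leaves.*
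2. *If $\mathcal G$ has a cycle, then for every $h>1$ some subdivision has unstable data with mismatch at most $h$.*
3. *If $\mathcal G$ is a tree, then (11) gives the exact supremum of $|\arg\lambda|$.*

*Proof.* It suffices to approximate any mode with general $\Gamma$ by modes with $\Gamma=I$ on subdivisions, without increasing the mismatch. Approximate $m$ by a rational vector. Then scale $m$ and $\mathcal L_c$ by the same factor so that all $m_i$ are integers. This scaling leaves $Q$ unchanged.

Insert $m_i-1$ buses next to bus $i$ on one of its lines. Give each bus of this cluster gain $1$ and cost $m_if_i$. Let the resistances inside the cluster tend to zero, with the ratio $r_e/\rho_e$ of that line. In the limit the cluster acts in (3) as one bus with the original $k_i$ and $m_i$. The claims now follow from Theorems 7, 8 and 10, since a subdivided cycle has length at least four. ∎

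## VII. Examples

*The four-bus ring.* This is the test topology of [1]. Let the line conductances alternate between $1-\eta$ and $1+\eta$, and let the communication weights alternate in the opposite order. In cyclic order, take $F=\operatorname{diag}(1,a,1,a)$ and $\Gamma=\operatorname{diag}(a,1,a,1)$. On vectors $(v_1,v_2,-v_1,-v_2)$, the matrix $Q$ acts as
$$4\begin{bmatrix}a&0\\0&1\end{bmatrix}\begin{bmatrix}1&-\eta\\-\eta&1\end{bmatrix}\begin{bmatrix}1&0\\0&a\end{bmatrix}\begin{bmatrix}1&\eta\\\eta&1\end{bmatrix}.$$
Its trace is $4\big(2a-\eta^2(a^2+1)\big)$. The data are therefore unstable for $a\ge2/\eta^2$.

*A five-bus ring with a common gain.* On the edges $12,23,34,45,51$, take $r=(1,19,1,1,18)$ and $\rho=(19,1,18,1,1)$. Let $\Gamma=I$ and $k=\mathbf 1_{\{1,3\}}$. A current of $2$ from bus $1$ to bus $3$ gives the potentials $(20,19,0,1,2)$ and $(20,1,0,18,19)$ in the two networks. The nonzero eigenvalue of $T$ is thus
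$$\tfrac18\left(475-\tfrac{42\cdot58}{5}\right)<0 .$$
The ring is unstable when $f_1=f_3=1$ and the other three costs are large enough.

*Radial networks.* Suppose every weight is within a relative error $\eta$ of the line conductance. Then (13) guarantees stability if $(1-\eta^2)^{p}>1/4$. Errors of $10\%$ are therefore safe on every tree with at most $276$ buses, and errors of $20\%$ on every tree with at most $68$ buses. A star has $p\le1$, so it is stable for $h<7+4\sqrt3\approx13.9$, regardless of its size. These statements hold for all costs and local gains.

## VIII. Discussion and conclusions

The need for matched weights is decided by the topology. Chains, Y-shaped networks and nets need no matching, and they are the only such networks when costs and local gains are arbitrary. Other radial networks need approximate matching, and by Theorem 8 their modes can leave the right half-plane only as complex pairs. On networks with a cycle through four or more buses, no error bound on the weights guarantees stability for all costs and gains. The design rule of [1] is thus unnecessary in the first case and cannot be uniformly relaxed in the last.

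These are worst-case statements. The unstable examples use strongly unequal parameters, and choosing $\Gamma$ proportional to $F$ avoids them when the gains can be retuned as the costs change. The passage to the full closed loop requires thresholds on $k^P$ and $\varepsilon$ that depend on the data. Line inductances, delays, and Controllers I and III of [1] are not treated.

Two questions remain open. The first is the best dependence of the radial tolerance on the number of buses, for which Theorem 9 gives only a lower bound. The second is the classification for $\Gamma=I$ on a fixed pair of graphs, without inserted buses.
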